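\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}{Claim}
\newtheorem{rmk}{Remark}
\newtheorem*{conj}{Conjecture}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}

\title{On a Conjecture for Dynamic Priority Queues with Several Secondary Classes: An Exact Threshold and a Tight Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that guarantees a mean waiting time to its primary customers can sell its remaining capacity to secondary customers who care about price and delay. Sinha, Rangaraj and Hemachandra conjectured that static priority to the primary class maximizes revenue on an explicit range $I^-$ of tight guarantees. Gupta and Hemachandra settled the conjecture in its original setting: one secondary class, linear demand and a common service time distribution.

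We consider a non-preemptive $M/G/1$ queue with static prices, any number of secondary classes, class dependent service times, linear delay costs and any demand with concave revenue. The conjecture holds for all such demands if and only if the secondary classes have equal mean residual service times and the spread of their delay costs is at most an explicit threshold. For a common service time distribution and primary load $\rho_p$, the threshold on the ratio of delay costs is $((1+\rho_p)/(1-\rho_p))^2$. Without this condition the conjectured policy is still optimal on an explicit initial part of $I^-$, and it earns more than half of the optimal revenue on all of $I^-$. The constant one half is best possible. We also give algorithms for the pricing problem and identify the revenue maximal Nash equilibria of the associated game for independent demands.
\end{abstract}

\section{Introduction}
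A computing centre or a contract manufacturer often has long term clients who are protected by a service level agreement and who do not use all of its capacity. The surplus can be sold, but each new customer adds congestion. The firm must therefore choose its prices and its scheduling rule together. Favouring the new customers lets it charge them more, while favouring the old ones lets it admit more new customers within the agreement.

Sinha, Rangaraj and Hemachandra \cite{SRH} modelled this choice by an $M/G/1$ queue with one primary and one secondary class. Their finite step algorithm rested on a conjecture about a range $I^-$ of tight primary service levels. In effect, it says that on $I^-$ the firm should give static priority to the primary class and admit secondary customers until the agreement binds. This is the main theorem of Gupta and Hemachandra \cite[Theorem 3.2]{GH}. It assumes one secondary class, linear demand and identically distributed service times, and \cite{GH} leaves non-linear demand as an open issue.

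Surplus capacity is usually sold to several market segments, with different jobs and different degrees of impatience. We allow $n$ secondary classes, each with its own service time distribution and linear delay cost. Demand may be non-linear and may have cross effects, provided that revenue is concave in the arrival rates. The main results are the following.
\begin{enumerate}
\item The conjecture holds for all such demands exactly when the queue satisfies the explicit condition (T) of Section \ref{sec:model} (Theorem \ref{thm:main}). The condition is automatic for $n=1$, so the theorem of \cite{GH} needs neither linear demand nor a common service time distribution. Whenever (T) fails, there is a counterexample with linear demands.
\item Whether or not (T) holds, the conjectured policy is optimal on an explicit initial part of $I^-$, and it earns more than half of the optimal revenue on all of $I^-$. The factor is tight already for $n=2$ (Theorem \ref{thm:half}).
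\item Under (T) and strictly concave revenue, the primary class moves down the priority order as its service level is relaxed, with breakpoints given by $n$ concave programs (Theorem \ref{thm:regimes}). Without (T), for bounded prices, a sequence of concave programs solves the problem to any relative accuracy (Theorem \ref{thm:grid}).
\end{enumerate}
The difficulty with several classes is that the minimal waiting cost of a non-preemptive queue need not be jointly convex in the arrival rates. We show that (T) gives convexity, and that every violation of (T) can be turned into a failure of the conjecture.

\subsection{Related literature}
The closest works are \cite{SRH} and \cite{GH}. The same pricing model is treated through complete families of dynamic priorities in \cite{GHV18}, and a preemptive Markovian variant is studied in \cite{GHV17}. All four have one secondary class and linear demand.

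Pricing of multi-class priority queues without a service level constraint was studied by Mendelson and Whang \cite{MW}. It is known that such problems can have corner solutions and several local optima; see the work on class dominance \cite{BS,BR} and Stidham's book \cite{St}. Our counterexamples exploit this phenomenon. Convexity of the total delay cost in a single arrival rate is proved in \cite{FC}. We are not aware of an earlier appearance of condition (T).

For fixed arrival rates we rely on the achievable region method \cite{CM,FG,GM,SY}. In particular, Claim \ref{c:dual} is the usual derivation of the $c\mu$ rule, with a multiplier for the primary class. The geometric grid in Section \ref{sec:grid} is a standard device for low rank non-convex problems; see, for example, \cite{MS}.

\section{System Description}\label{sec:model}
A single server is shared by a primary class $p$ and secondary classes $1,\dots,n$. Customers cannot change class. Class $i$ arrives in an independent Poisson stream of rate $\lambda_i$ and has i.i.d.\ service times with mean $1/\mu_i$ and finite variance $\sigma_i^2$. Its load and its \emph{mean residual service time} are
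\[
\rho_i=\lambda_i/\mu_i,\qquad e_i=(1+\sigma_i^2\mu_i^2)/(2\mu_i).
\]
The primary load $\rho_p\in(0,1)$ is fixed, and $g=1-\rho_p$. The firm chooses $\rho=(\rho_1,\dots,\rho_n)$ in
$\Omega=\{\rho\ge0:|\rho|<g\}$, where $|\rho|=\rho_1+\dots+\rho_n$. Put
\[
v_0=e_p\rho_p,\qquad V(\rho)=v_0+\sum_{i=1}^n e_i\rho_i,\qquad \phi(y)=\frac{y}{1-y}.
\]

Let $\mathcal F$ be the set of non-preemptive, non-anticipative, work conserving policies, and let $W_i(\rho,\pi)$ be the stationary mean waiting time of class $i$ under $\pi\in\mathcal F$. We use three classical facts \cite{Co,CM,FG,GM}.
\begin{enumerate}
\item[(F1)] For every set $A$ of classes, $\sum_{i\in A}\rho_iW_i\ge V\phi(\sum_{i\in A}\rho_i)$. Equality holds under a static priority order of which $A$ is an initial segment.
\item[(F2)] Under a static priority order, $W_i=V/((1-y)(1-y-\rho_i))$, where $y$ is the total load ranked above class $i$.
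\item[(F3)] Choosing one of two static orders by an independent coin toss in each busy period gives the corresponding convex combination of their mean waiting times. We call this a \emph{mixture}.
\end{enumerate}
The primary class is promised $W_p\le S_p$. Alone in the queue it would wait $\hat S_p=v_0/g$ on average, so we always assume $S_p>\hat S_p$.

Class $i$ is quoted a price $\theta_i$ and a service level $S_i\ge W_i$, and it has a delay cost $\gamma_i>0$ per unit time. The rates $\lambda$ can be sold if $\theta_i+\gamma_iS_i\le P_i(\lambda)$ for each class with $\lambda_i>0$, where $P$ is the inverse demand. Put $R(\rho)=\sum_i\lambda_iP_i(\lambda)$. By a \emph{market} we mean any concave, upper semicontinuous function $R:\overline\Omega\to[-\infty,\infty)$ with $R(0)=0$; the value $-\infty$ marks rates that cannot be sold. This covers demands that are linear, exponential, multinomial logit, or of constant elasticity greater than one in the full prices $\theta_i+\gamma_iS_i$. A \emph{linear market} has the demands of \cite{SRH,GH},
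\[
\lambda_i=a_i-b_i\theta_i-c_iS_i,\qquad a_i,b_i>0,\quad c_i=\gamma_ib_i,
\]
so that $R=\sum_i\lambda_i(a_i-\lambda_i)/b_i$. By the \emph{system} we mean all the data other than $R$ and $S_p$.

Let $h_i=\gamma_i\mu_i$ and number the classes so that $h_1\ge\dots\ge h_n$. Set $h_0=\infty$ and $h_{n+1}=0$. For given $\rho$ and $\pi$ it is best to quote $S_i=W_i$ and $\theta_i=P_i-\gamma_iW_i$. The revenue maximization problem is therefore
\[
\textbf{P0:}\qquad \max_{\rho\in\Omega,\ \pi\in\mathcal F}\ \Pi(\rho,\pi):=R(\rho)-\sum_{i=1}^nh_i\rho_iW_i(\rho,\pi)
\qquad\text{subject to }W_p(\rho,\pi)\le S_p .
\]
For $0\le k\le n$ let $\pi_k$ be the static order $(1,\dots,k,p,k+1,\dots,n)$. By (F2), the primary waiting time under $\pi_k$ is
\[
U_k(\rho)=\frac{V(\rho)}{(1-\rho_1-\dots-\rho_k)(g-\rho_1-\dots-\rho_k)}.
\]
Thus $U_0=V/g$ is affine and $U_0\le\dots\le U_n$. Let $O^*$ be the value of P0. Let $O_p^*$ be its value when $\pi=\pi_0$ is imposed (primary class first), and $O_s^*$ its value when $\pi=\pi_n$ is imposed (primary class last).

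To define $I^-$, charge the primary class a fictitious delay cost $\eta\ge0$ per unit of load. Put
\begin{equation}\label{eq:C}
y_t(\rho)=\sum_{i:\,h_i>t}\rho_i,\qquad
C_\eta(\rho)=V(\rho)\int_0^\infty\phi\big(y_t(\rho)+\rho_p\mathbf 1_{\{t<\eta\}}\big)\,dt,\qquad L_\eta=R-C_\eta ,
\end{equation}
where the sum is over secondary classes. Abbreviate $C=C_{h_1}$ and $L=L_{h_1}$. The maximizers of $L$ on $\Omega$ form a non-empty compact set (Claim \ref{c:dual}). Let $\rho^\circ$ be one with the least value of $U_0$, and define
\[
I_l=U_0(\rho^\circ),\qquad I^-=(\hat S_p,I_l).
\]
Equivalently,
\begin{equation}\label{eq:Iminus}
S_p\in I^-\iff \max\{L(\rho):U_0(\rho)\le S_p\}<\max_\Omega L .
\end{equation}

This agrees with \cite{SRH,GH}. In their model $n=1$, both classes have service rate $\mu$ and mean residual service time $\psi/\mu$, and with $\Lambda=\lambda_p+\lambda_1$,
\[
bL=a\lambda_1-\lambda_1^2-\frac{c\psi\Lambda^2}{\mu(\mu-\Lambda)},\qquad
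-b\mu(\mu-\Lambda)^2\frac{dL}{d\lambda_1}=\mu(2\lambda_1-a)(\mu-\Lambda)^2+c\psi\Lambda(2\mu-\Lambda).
\]
The last expression is their cubic $G$, whose root defines their $I_l$. On $I^-$ their problem P1 is solved by static priority to the primary class, so its value is $O_p^*$. Their problem P2 has value $O_s^*$. Their conjecture is thus a special case of the following statement.

\begin{conj}[extension of \cite{SRH} to the present model]
For $S_p\in I^-$, we have $O^*=O_p^*>O_s^*$.
\end{conj}

We show that its validity is decided by the following condition on the system:
\begin{equation}\tag{T}
e_1=\dots=e_n=:e\qquad\text{and}\qquad \sqrt{\frac{h_1}{h_n}}\le1+\frac{2\hat S_p}{e}.
\end{equation}
The primary class need not have $e_p=e$.

\section{Resolution of the Conjecture and algorithms}
Claims \ref{c:dual}--\ref{c:exchange} give the sufficiency of (T), and Claims \ref{c:flat}--\ref{c:residual} give its necessity. They are combined in Theorem \ref{thm:main}. Theorem \ref{thm:half} then shows what remains true in every system.

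Expanding $\phi$ in \eqref{eq:C} as a geometric series shows that, on $\Omega$, each $C_\eta$ is a power series in $\rho$ with non-negative coefficients. In particular, $C_\eta$ is non-decreasing in each coordinate and \emph{convex along rays from the origin}.

\begin{clm}\label{c:dual}
In every system and market the following hold.
\begin{enumerate}[(i)]
\item For $\eta\ge0$, we have $\Pi(\rho,\pi)\le L_\eta(\rho)+\eta\rho_pW_p(\rho,\pi)$, with equality if $\pi=\pi_k$ and $h_{k+1}\le\eta\le h_k$.
\item A load vector $\rho\in\Omega$ is feasible for P0 if and only if $U_0(\rho)\le S_p$. The best revenue at such a vector is
\[
F(\rho)=\min_{1\le k\le n+1}\{L_{h_k}(\rho)+h_k\rho_pS_p\}.
\]
It is attained by $\pi_n$ if $U_n(\rho)\le S_p$, and otherwise by a mixture of some $\pi_{k-1}$ and $\pi_k$ with $W_p=S_p$.
\item For $\eta>0$ the superlevel sets of $L_\eta$ are compact subsets of $\Omega$. The values $O^*,O_p^*,O_s^*$ are attained.
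\end{enumerate}
\end{clm}
\begin{proof}
(i) Give weight $h_i$ to class $i$ and weight $\eta$ to class $p$. Let $A_t$ be the set of classes of weight greater than $t$. By (F1),
\[
\sum_{i=1}^nh_i\rho_iW_i+\eta\rho_pW_p=\int_0^\infty\sum_{i\in A_t}\rho_iW_i\,dt\ge C_\eta(\rho).
\]
If $h_{k+1}\le\eta\le h_k$, every $A_t$ is an initial segment of $\pi_k$, which gives equality.

(ii) By (F1), $W_p\ge U_0$, with equality under $\pi_0$. By (i), no feasible policy earns more than $F(\rho)$. If $U_n\le S_p$, then $\pi_n$ is feasible and earns $L_0(\rho)\ge F(\rho)$. Otherwise $U_{k-1}\le S_p<U_k$ for some $k$. A mixture of $\pi_{k-1}$ and $\pi_k$ then has $W_p=S_p$, and by (i) it earns $L_{h_k}(\rho)+h_k\rho_pS_p\ge F(\rho)$.

(iii) The function $R$ is upper semicontinuous and bounded above, and $C_\eta\ge v_0\min(\eta,h_n)\phi(\rho_p+|\rho|)\to\infty$ as $|\rho|\to g$. This gives compactness. On the feasible set, $F$ and $\Pi(\cdot,\pi_0)$ are upper semicontinuous and at most $L+h_1\rho_pS_p$, so they attain their maxima. Finally, $\{U_n\le S_p\}$ is compact.
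\end{proof}

Taking $k=0$ and $\eta=h_1$ in (i) gives
\begin{equation}\label{eq:pi0}
\Pi(\rho,\pi_0)=L(\rho)+h_1\rho_pU_0(\rho)=R(\rho)-V(\rho)K(\rho),\qquad
K(\rho)=\int_0^{h_1}\Big(\frac1{g-y_t(\rho)}-\frac1g\Big)dt .
\end{equation}
The function $K$ is non-negative and convex, and $C=V\cdot(K+h_1\phi(\rho_p))$.

\begin{clm}\label{c:convex}
Under (T), $C_\eta$ is convex on $\Omega$ for every $\eta\ge h_n$. If moreover $\sqrt{h_1/h_n}\le1+2v_0/e$, it is convex for every $\eta\ge0$.
\end{clm}
\begin{proof}
Fix $\rho\in\Omega$ and a direction $d\in\mathbb R^n$. Put
\[
u=\sum_id_i,\qquad u_t=y_t(d),\qquad z_t=1-y_t(\rho)-\rho_p\mathbf 1_{\{t<\eta\}} .
\]
The derivative of $V$ in direction $d$ is $eu$, and $u_t=0$ for $t\ge h_1$. Since $\phi'(y)=(1-y)^{-2}$ and $\phi''(y)=2(1-y)^{-3}$,
\[
\tfrac12\,d^{\top}\nabla^2C_\eta\,d=\int_0^{h_1}\Big(\frac{Vu_t^2}{z_t^3}+\frac{e\,u\,u_t}{z_t^2}\Big)dt .
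\]
The function $z_t$ is positive and non-decreasing in $t$. Let $z=\lim_{t\uparrow h_n}z_t$. For $t<h_n$ we have $u_t=u$, so the integrand is at least $u^2(V/z^3+e/z^2)$. For $t\ge h_n$, minimizing over $u_t$ shows that it is at least $-e^2u^2/(4Vz_t)\ge-e^2u^2/(4Vz)$. Hence
\[
\tfrac12\,d^{\top}\nabla^2C_\eta\,d\ \ge\ h_nu^2\Big(\frac V{z^3}+\frac e{z^2}\Big)-(h_1-h_n)\frac{e^2u^2}{4Vz}
=\frac{e^2u^2}{4Vz}\Big[h_n\Big(1+\frac{2V}{ez}\Big)^2-h_1\Big].
\]
If $\eta\ge h_n$, then $z\le g$ and $V/z\ge\hat S_p$, so the bracket is non-negative by (T). For arbitrary $\eta$ we have $V/z\ge v_0$, which gives the second assertion.
\end{proof}

\begin{clm}\label{c:exchange}
Let $S_p\in I^-$. Suppose that
\begin{equation}\label{eq:chord}
C((1-\nu)\rho+\nu\rho^\circ)\le(1-\nu)C(\rho)+\nu C(\rho^\circ)
\end{equation}
for all $\nu\in[0,1]$ and all $\rho\in\Omega$ with $U_0(\rho)<S_p$. Then every optimal solution $(\rho,\pi)$ of P0 has $W_p(\rho,\pi)=U_0(\rho)=S_p$, and $O^*=O_p^*>O_s^*$.
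\end{clm}
\begin{proof}
Let $(\rho,\pi)$ be optimal and suppose that $U_0(\rho)<S_p$. Then $L(\rho)<L(\rho^\circ)$ by \eqref{eq:Iminus}. Since $U_0(\rho^\circ)>S_p$, some point $\rho'$ strictly between $\rho$ and $\rho^\circ$ has $U_0(\rho')=S_p$. Concavity of $R$ and \eqref{eq:chord} give $L(\rho')>L(\rho)$. By \eqref{eq:pi0} and Claim \ref{c:dual}(i),
\[
\Pi(\rho',\pi_0)=L(\rho')+h_1\rho_pS_p>L(\rho)+h_1\rho_pS_p\ge\Pi(\rho,\pi),
\]
a contradiction. So $U_0(\rho)=S_p$, which forces $W_p=S_p$. It follows that $\Pi(\rho,\pi_0)=L(\rho)+h_1\rho_pS_p\ge O^*$, and hence $O_p^*=O^*$. Finally, $S_p>\hat S_p$ implies $\rho\ne0$, so $U_n(\rho)>U_0(\rho)=S_p$. Thus no optimal solution uses $\pi_n$. As $O_s^*$ is attained, $O_s^*<O^*$.
\end{proof}

We build the counterexamples in \emph{flat} markets, meaning $R(\rho)=\sum_ir_i\rho_i$ with all $r_i\ge0$. If $r_i=0$, setting $\rho_i=0$ does not increase $U_0$ and does not decrease $L$ or $\Pi(\cdot,\pi_0)$. Such classes can therefore be ignored in $O_p^*$ and on both sides of \eqref{eq:Iminus}. The next claim transfers strict inequalities from flat markets to linear ones.

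\begin{clm}\label{c:flat}
Suppose that $S_p\in I^-$ in a flat market. For every small $\delta>0$ the same system has a linear market in which $S_p\in I^-$ and each of $O^*,O_p^*,O_s^*$ differs from its flat value by at most $\delta$.
\end{clm}
\begin{proof}
Take $b_i=\mu_i^2/\delta$ and $a_i=b_i(r_i+\delta)/\mu_i$. The revenue function is $\sum_i((r_i+\delta)\rho_i-\delta\rho_i^2)$, which is within $\delta$ of the flat one on $\Omega$. So the three values, and both sides of the strict inequality in \eqref{eq:Iminus}, change by at most $\delta$.
\end{proof}

\begin{clm}\label{c:spread}
Suppose that $e_1=\dots=e_n=e$ and $\sqrt{h_1/h_n}>1+2\hat S_p/e$. Then there are a flat market and an $S_p\in I^-$ with $O_s^*>O_p^*$.
\end{clm}
\begin{proof}
Put $s=\hat S_p/e$ and $\kappa=\sqrt{h_1/h_n}>1+2s$. We use only classes $1$ and $n$, setting $r_i=0$ for the others. Then
\[
C=\big(v_0+e(\rho_1+\rho_n)\big)\big[h_n\phi(\rho_p+\rho_1+\rho_n)+(h_1-h_n)\phi(\rho_p+\rho_1)\big],
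\]
and the quadratic part of its power series is
\[
\frac e{g^2}\Big[(1+s)(h_1\rho_1^2+h_n\rho_n^2)+\big(h_1+(1+2s)h_n\big)\rho_1\rho_n\Big].
\]
For a small $\eps>0$ write $\rho_1=\eps x$ and $\rho_n=\eps\kappa y$, with $x,y\ge0$. The quadratic part becomes $D\eps^2[(x+y)^2+\tau xy]$, where
\[
D=\frac{e(1+s)h_1}{g^2},\qquad \tau=\frac{(\kappa-1)(\kappa-1-2s)}{\kappa(1+s)}>0 .
\]
Put $N=x+\kappa y$, so that $U_0=\hat S_p+\eps eN/g$. Let $m=1+s(1+g)$. As $1<m<\kappa$, we can fix $m_1,m_2$ with $1<m_1<m<m_2<\kappa$.

Define $\ell_\omega(x,y)=2x+2\omega y-(x+y)^2-\tau xy$. The function $\ell_1=1-(1-x-y)^2-\tau xy$ attains its maximum $1$ only at $(1,0)$ and $(0,1)$, where $N=1$ and $N=\kappa$. By compactness we can fix $\omega>1$ and $q<1$ such that
\begin{equation}\label{eq:strip}
\ell_\omega\le q\qquad\text{whenever } m_1\le N\le m_2 .
\end{equation}
Also $\ell_\omega=\omega^2-(\omega-x-y)^2-2(\omega-1)x-\tau xy$ attains its maximum $\omega^2$ only at $(0,\omega)$, where $N>m_2$.

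Take $r_1=\partial_1C(0)+2D\eps$ and $r_n=\partial_nC(0)+2D\eps\omega/\kappa$. The higher coefficients of $C$ are non-negative, so
\begin{equation}\label{eq:local}
L(\rho)-L(0)\le D\eps^2\ell_\omega(x,y),
\end{equation}
with equality up to $\bigO(\eps^3)$ at each fixed $(x,y)$. Let $S_p$ be the value of $U_n$ at $(x,y)=(1,0)$:
\[
S_p=\frac{v_0+e\eps}{(1-\eps)(g-\eps)}=\hat S_p+\frac{\eps em}{g}+\bigO(\eps^2).
\]
For small $\eps$ every feasible point has $N\le m_2$, and the maximum of $\ell_\omega$ on $\{N\le m_2\}$ is less than $\omega^2$. Comparing with $(0,\omega)$ in \eqref{eq:local} and using \eqref{eq:Iminus} gives $S_p\in I^-$.

Put $Z=L(0)+h_1\rho_pS_p$. At $(1,0)$ class $1$ is the only secondary class present, so $\pi_n$ acts as $\pi_1$. Claim \ref{c:dual}(i) with $\eta=h_1$ gives
\[
O_s^*\ge Z+D\eps^2-\bigO(\eps^3).
\]
On the other hand, by \eqref{eq:pi0} and \eqref{eq:local}, every feasible point has
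\[
\Pi(\rho,\pi_0)\le Z+D\eps^2\ell_\omega(x,y)-h_1\rho_p\big(S_p-U_0(\rho)\big).
\]
If $N\ge m_1$, this is at most $Z+qD\eps^2$ by \eqref{eq:strip}. If $N<m_1$, then $S_p-U_0\ge\eps e(m-m_1)/g-\bigO(\eps^2)$ and $\ell_\omega\le\omega^2$, so it is less than $Z$ for small $\eps$. Hence $O_p^*<O_s^*$ for small $\eps$.
\end{proof}

That construction has light secondary traffic. Unequal residual service times cause a failure in heavy traffic.

\begin{clm}\label{c:residual}
If $e_j\ne e_1$ for some $j$, there are a flat market and an $S_p\in I^-$ with $O^*>O_p^*$.
\end{clm}
\begin{proof}
We use only classes $1$ and $j$. Let $v_-=v_0+g\min(e_1,e_j)$ and $v_+=v_0+g\max(e_1,e_j)$. Choose $\alpha$ with
\[
\frac{2\sqrt{h_j}}{\sqrt{v_-}+\sqrt{v_+}}<\alpha<\sqrt{\frac{h_j}{v_-}},
\]
and put $f(v)=\alpha v-2\sqrt{h_jv}$. Then $f$ is strictly convex, $f'(v_-)<0$ and $f(v_+)>f(v_-)$. So its minimizer $\bar v$ lies in $(v_-,v_+)$. Take $S_p=\bar v/g$, so that feasibility means $V\le\bar v$. For large $M$ take $r_i=M^2+M\alpha e_i$ for $i\in\{1,j\}$.

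Let $z=g-\rho_1-\rho_j$. By \eqref{eq:pi0},
\[
H(\rho):=\frac{\Pi(\rho,\pi_0)-M^2g+M\alpha v_0}{M}=\alpha V-Mz-\frac{VK}M,\qquad
K=\frac{h_j}z+\frac{h_1-h_j}{g-\rho_1}-\frac{h_1}g .
\]
We have $V\le v_+$, $K\ge0$ and $Mz+h_jV/(Mz)\ge2\sqrt{h_jV}$. Therefore
\begin{equation}\label{eq:H}
H\le f(V)+\frac{h_1v_+}{gM},\qquad H\le\alpha v_+-Mz .
\end{equation}
Conversely, fix $v\in(v_-,v_+)$. The equations $V=v$ and $z=\sqrt{h_jv}/M$ determine $(\rho_1,\rho_j)$, and both coordinates have positive limits as $M\to\infty$. So $g-\rho_1$ stays away from zero, and along these points
\begin{equation}\label{eq:Hlim}
H\to f(v).
\end{equation}

Let $\rho^M$ attain $O_p^*$; it maximizes $H$ on $\{V\le\bar v\}$. Letting $v\downarrow v_-$ in \eqref{eq:Hlim} gives $\liminf H(\rho^M)\ge f(v_-)$. The second bound in \eqref{eq:H} then forces $z\to0$ along $\rho^M$. Since $V\ge v_--z\min(e_1,e_j)$, all limit points of $V(\rho^M)$ lie in $[v_-,\bar v]$, where $f$ is strictly decreasing. The first bound in \eqref{eq:H} now gives
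\[
H(\rho^M)\to f(v_-),\qquad V(\rho^M)\to v_- .
\]

The functions $L$ and $\Pi(\cdot,\pi_0)$ differ by at most $h_1\rho_pv_+/g$, which does not depend on $M$. Applying \eqref{eq:Hlim} with $v$ so close to $v_+$ that $f(v)>f(v_-)$, we see from \eqref{eq:Iminus} that $S_p\in I^-$ for large $M$. Also $\rho^M\ne0$ and $U_0(\rho^M)<S_p$ for large $M$. A mixture of $\pi_0$ with a small weight on $\pi_n$ is then feasible at $\rho^M$. By (F2) it strictly lowers the secondary waiting times, so $O^*>O_p^*$.
\end{proof}

\begin{thm}\label{thm:main}
For any system the following are equivalent.
\begin{enumerate}[(a)]
\item Condition (T) holds.
\item For every market and every $S_p\in I^-$, we have $O^*=O_p^*>O_s^*$, and every optimal solution of P0 has $W_p=U_0(\rho)=S_p$.
\item For every linear market and every $S_p\in I^-$, we have $O^*=O_p^*$.
\end{enumerate}
In particular, (b) always holds when $n=1$. If $e_1=\dots=e_n$ and (T) fails, then some linear market and some $S_p\in I^-$ have $O_s^*>O_p^*$, the reverse of the conjectured inequality.
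\end{thm}
\begin{proof}
Claims \ref{c:convex} and \ref{c:exchange} show that (a) implies (b), and clearly (b) implies (c). If (T) fails, then Claim \ref{c:spread} or Claim \ref{c:residual} applies. Claim \ref{c:flat} carries its strict inequality to a linear market. Since $O^*\ge O_s^*$, statement (c) fails in both cases, and the last assertion follows as well.
\end{proof}

The next theorem makes no assumption on the system.

\begin{thm}\label{thm:half}
Consider any system and market with $I^-\ne\emptyset$. Put $K^\circ=K(\rho^\circ)$ and
\[
I_0=\hat S_p+\min_{1\le i\le n}\frac{e_i\,gK^\circ}{h_i+gK^\circ}.
\]
\begin{enumerate}[(i)]
\item We have $\hat S_p<I_0\le I_l$, with $I_0=I_l$ if $n=1$. For $\hat S_p<S_p<I_0$, the conclusions in Theorem \ref{thm:main}(b) hold.
\item For every $S_p\in I^-$, we have $O_p^*>\frac12O^*$.
\end{enumerate}
The constant in (ii) is best possible: for every $\delta>0$ there are a system with $n=2$ and exponential service times, a linear market and an $S_p\in I^-$ with $O_p^*<(\frac12+\delta)O_s^*$.
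\end{thm}
\begin{proof}
(i) As $\rho^\circ\ne0$, we have $K^\circ>0$ and $I_0>\hat S_p$. Put $q_i=g^2K^\circ/(h_i+gK^\circ)<g$. At the point of the $i$th axis with coordinate $q_i$, the function $K$ equals $h_iq_i/(g(g-q_i))=K^\circ$. For $n=1$ this shows that $q_1=\rho_1^\circ$ and $I_0=I_l$.

If $U_0(\rho)<I_0$, then $\sum_ie_i\rho_i<\min_ie_iq_i$, so $\sum_i\rho_i/q_i<1$. Convexity of $K$ and $K(0)=0$ give
\[
K(\rho)\le K^\circ\sum_i\rho_i/q_i<K^\circ .
\]
This is impossible for $\rho=\rho^\circ$, so $I_0\le I_l$. Thus $U_0(\rho)<I_0$ also implies $V(\rho)<V^\circ:=V(\rho^\circ)$. Write $V=V(\rho)$ and $K=K(\rho)$. At $(1-\nu)\rho+\nu\rho^\circ$ the product of these two functions is at most
\[
\big((1-\nu)V+\nu V^\circ\big)\big((1-\nu)K+\nu K^\circ\big)
=(1-\nu)VK+\nu V^\circ K^\circ-\nu(1-\nu)(V^\circ-V)(K^\circ-K).
\]
The subtracted term is non-negative, and $C$ differs from this product by an affine function. So \eqref{eq:chord} holds and Claim \ref{c:exchange} applies.

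(ii) Put $\Delta=h_1\rho_p(S_p-\hat S_p)$. If $\rho$ is an optimal load vector, then by \eqref{eq:pi0} and Claim \ref{c:dual}(i),
\[
O_p^*\ge\Pi(\rho,\pi_0)\ge L(\rho)+h_1\rho_p\hat S_p\ge O^*-\Delta .
\]
Next choose $\nu\in(0,1)$ with $U_0(\nu\rho^\circ)=S_p$. Since $L$ is concave along rays and $L(\rho^\circ)>L(0)=-h_1\rho_p\hat S_p$,
\[
O_p^*\ge L(\nu\rho^\circ)+h_1\rho_pS_p>\Delta .
\]
Adding the two bounds proves (ii).

For tightness let $\eps\to0$. Take exponential service times, for which $e_i=1/\mu_i$, and a flat market, with
\[
\rho_p=\eps,\quad (e_p,e_1,e_2)=(1/\eps,\eps,1),\quad (h_1,h_2)=(1,\eps^2),\quad (r_1,r_2)=(1+6\eps,\ \eps+\eps^{3/2}).
\]
Then $V=1+\eps\rho_1+\rho_2$. Let $S_p=U_2(2\eps,0)=(1+2\eps^2)/((1-2\eps)(1-3\eps))$. Using $\pi_2$ at $(2\eps,0)$ gives
\[
O_s^*\ge2\eps\Big(1+6\eps-\frac{1+2\eps^2}{1-2\eps}\Big)=8\eps^2-\bigO(\eps^3).
\]
Every feasible vector has $0\le\rho_2\le gS_p-1=4\eps+\bigO(\eps^2)$. Under $\pi_0$,
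\[
W_1=\frac{V}{(1-\eps)(1-\eps-\rho_1)}\ge1+2\eps+\rho_1+\rho_2,
\]
and hence
\[
\Pi(\rho,\pi_0)\le\rho_1(4\eps-\rho_2-\rho_1)+r_2\rho_2\le\tfrac14(4\eps-\rho_2)^2+r_2\rho_2 .
\]
The right side is convex in $\rho_2$. Evaluating it at the two endpoints gives $O_p^*\le4\eps^2+\bigO(\eps^{5/2})$.

Finally, $L(\rho)-L(0)=\Pi(\rho,\pi_0)-\phi(\eps)(V-1)$. This is at most $\bigO(\eps^2)$ on the feasible set, while at $(0,\frac12)$ it equals $\frac12\eps^{3/2}-\bigO(\eps^2)$. So $S_p\in I^-$ for small $\eps$, and Claim \ref{c:flat} completes the proof.
\end{proof}

\begin{rmk}
We have not imposed $\theta_i\ge0$. For independent demands, such as linear markets, this does not affect $O^*$, $O_p^*$ or $O_s^*$. Each value is attained by a static order or a mixture. By (F2), closing a class with a negative price would then lower all other waiting times and raise the revenue.
\end{rmk}

\subsection{Solution of Problem P0 under condition (T)}
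Assume (T), and assume that $R$ is strictly concave where it is finite. By Claims \ref{c:dual} and \ref{c:convex}, $L_\eta$ has a unique maximizer $\rho(\eta)$ for each $\eta\ge h_n$. Define
\[
I_l^k=U_{k-1}(\rho(h_k)),\qquad I_u^k=U_k(\rho(h_k)),\qquad k=1,\dots,n .
\]

\begin{thm}\label{thm:regimes}
Under (T) and strict concavity of $R$, we have $I_l=I_l^1\le I_u^1\le I_l^2\le\dots\le I_u^n$, and P0 is solved as follows.
\begin{enumerate}[(i)]
\item If $S_p\in I^-$, use $\pi_0$ and the maximizer of $L$ on $\{U_0=S_p\}$.
\item If $I_l^k\le S_p\le I_u^k$, use $\rho(h_k)$ and a mixture of $\pi_{k-1}$ and $\pi_k$ with $W_p=S_p$. Here $O^*$ is affine in $S_p$ with slope $h_k\rho_p$.
\item If $I_u^k<S_p<I_l^{k+1}$, use $\pi_k$ and $\rho(\eta)$, where $\eta\in(h_{k+1},h_k)$ solves $U_k(\rho(\eta))=S_p$. The left side is continuous and non-increasing in $\eta$.
\item If $S_p>I_u^n$, then $\pi_n$ is optimal, that is, $O^*=O_s^*$.
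\end{enumerate}
On $(\hat S_p,I_u^n]$ the optimal load vector is unique and $O^*$ is concave in $S_p$. If also $\sqrt{h_1/h_n}\le1+2v_0/e$, then the problem defining $O_s^*$ is a strictly concave program with linear constraints.
\end{thm}
\begin{proof}
Let $1\le k<n$ and $\eta\in[h_{k+1},h_k]$. By Claim \ref{c:dual}(i),
\begin{equation}\label{eq:affine}
L_\eta=\Pi(\cdot,\pi_k)-\eta\rho_pU_k .
\end{equation}
Adding the optimality inequalities for two values of $\eta$ shows that $U_k(\rho(\eta))$ is non-increasing. Hence $I_u^k\le I_l^{k+1}$, and $I_l^k\le I_u^k$ is clear. The points $\rho(\eta)$ lie in a fixed compact set, because $L_{h_n}(\rho(\eta))\ge L_\eta(\rho(\eta))\ge L(0)$. By upper semicontinuity and uniqueness of the maximizer, $\rho(\eta)$ is continuous. So the equation in (iii) has a solution.

Part (i) follows from Theorem \ref{thm:main} and \eqref{eq:pi0}. In (ii), with $\eta=h_k$, and in (iii), the stated solution is feasible and earns $\max_\Omega L_\eta+\eta\rho_pS_p$. By Claim \ref{c:dual}(i) it is optimal.

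For (iv), let $\rho$ be an optimal load vector and suppose that $U_n(\rho)>S_p$. Some $\rho'$ strictly between $\rho$ and $\rho(h_n)$ has $U_n(\rho')=S_p$, and $L_{h_n}(\rho')>L_{h_n}(\rho)$ by concavity. Then $\Pi(\rho',\pi_n)=L_{h_n}(\rho')+h_n\rho_pS_p>F(\rho)$, a contradiction. So $U_n(\rho)\le S_p$, and Claim \ref{c:dual}(ii) applies.

Now put $\tilde F(\rho,S_p)=\min_{1\le k\le n}\{L_{h_k}(\rho)+h_k\rho_pS_p\}\ge F(\rho)$. For $S_p\le I_u^n$ we have
\[
O^*=\max\{\tilde F(\rho,S_p):U_0(\rho)\le S_p\}.
\]
In case (i) this holds because the concave function $L$ attains its maximum over $\{U_0\le S_p\}$ on $\{U_0=S_p\}$. In cases (ii) and (iii) it holds because $\tilde F\le L_\eta+\eta\rho_pS_p$, using \eqref{eq:affine} in case (iii). The function $\tilde F$ is jointly concave, and strictly concave in $\rho$. This gives concavity of $O^*$ and uniqueness.

Finally, under (T), $U_n$ is an increasing function of $|\rho|$, so $U_n\le S_p$ is a linear constraint. The objective $\Pi(\cdot,\pi_n)=L_0$ is strictly concave under the extra hypothesis, by Claim \ref{c:convex}.
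\end{proof}

For $n=1$ the extra hypothesis is automatic and case (iii) does not occur. Cases (i), (ii) and (iv) then extend the finite step algorithm of \cite{SRH} to strictly concave revenue and class dependent service times.

\subsection{Solution of Problem P0 in an arbitrary system}\label{sec:grid}
Suppose that $R(\rho)\le B\sum_ie_i\rho_i$ for a known constant $B$, as is the case when the prices $P_i$ have a known upper bound. Put $\bar w=gS_p-v_0$ and
\[
\Phi(w)=\max\Big\{F(\rho):\rho\in\Omega,\ \sum_ie_i\rho_i=w\Big\},\qquad 0<w\le\bar w,
\]
with $\max\emptyset=-\infty$. On this slice $V$ is constant, so each $C_\eta$ is convex and $\Phi(w)$ is the value of a concave program. Given $\delta\in(0,1)$, proceed as follows.
\begin{enumerate}
\item For $j=0,1,\dots$ compute $\Phi(w_j)$, where $w_j=(1-\delta)^j\bar w$.
\item Stop as soon as $Bw_j\le\max_{i\le j}\Phi(w_i)$.
\item Return the best load vector found, with the policy of Claim \ref{c:dual}(ii).
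\end{enumerate}

\begin{thm}\label{thm:grid}
If $R(\rho)\le B\sum_ie_i\rho_i$ and $O^*>0$, this algorithm returns a feasible solution with revenue at least $(1-\delta)O^*$. It solves at most $3+\delta^{-1}\ln(B\bar w/O^*)$ concave programs.
\end{thm}
\begin{proof}
The function $F$ is concave along rays and $F(0)=0$. Hence $\Phi(\nu w)\ge\nu\Phi(w)$ for $0<\nu\le1$. Let $w^*=\sum_ie_i\rho_i^*$ for an optimal $\rho^*$, so that $O^*=\Phi(w^*)\le Bw^*$. The first index $i$ with $w_i\le w^*$ has $w_i\ge(1-\delta)w^*$, and so $\Phi(w_i)\ge(1-\delta)O^*$. This proves the guarantee if the algorithm reaches $i$. It cannot stop at $j<i$, since there $Bw_j>Bw^*\ge O^*$. It stops at the latest when $Bw_j\le(1-\delta)O^*$, which holds once $j\ge1+\delta^{-1}\ln(B\bar w/O^*)$.
\end{proof}

\section{Strategic interaction between the service-provider and the user-sets}
\subsection{The non-cooperative game}
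The game of \cite{GH} extends to $n$ user-sets. Assume that demands are independent, so that $P_i$ depends only on $\lambda_i$, and that each $P_i$ is strictly decreasing. Given $\lambda$, the provider chooses $(\theta,S,\pi)$ to maximize $\sum_i\theta_i\lambda_i$. It must keep the queue stable and respect $W_p\le S_p$. For each class with $\lambda_i>0$ it must also respect $W_i\le S_i$ and $\theta_i+\gamma_iS_i\le P_i(\lambda_i)$. It may close the other classes. User-set $i$ chooses the largest $\lambda_i$ with $\theta_i+\gamma_iS_i\le P_i(\lambda_i)$, and chooses $0$ if there is none or if its class is closed.

\subsection{Revenue maximal Nash equilibria}
The argument below is that of \cite[Section 4]{GH}, applied to each class.

\begin{thm}
In this game, every feasible $\rho$ with $R(\rho)>-\infty$ is the load vector of a Nash equilibrium, and the largest equilibrium revenue is $O^*$. If (T) holds and $S_p\in I^-$, every revenue maximal equilibrium has $W_p=U_0(\rho)=S_p$.
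\end{thm}
\begin{proof}
Given $\rho$, let the provider use the policy of Claim \ref{c:dual}(ii), quote $S_i=W_i$ and $\theta_i=P_i(\lambda_i)-\gamma_iW_i$, and close the empty classes. This is a best response, with revenue $F(\rho)$. Since $P_i$ is strictly decreasing, $\lambda_i$ is the best response of user-set $i$. Conversely, an equilibrium with load vector $\rho$ has revenue $F(\rho)\le O^*$. So revenue maximal equilibria solve P0, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Pricing and revenue management}
Suppose that all classes share one service time distribution, as in \cite{SRH,GH}. Then $\hat S_p/e=\rho_p/(1-\rho_p)$, and (T) reads
\[
\frac{\max_i\gamma_i}{\min_i\gamma_i}\le\Big(\frac{1+\rho_p}{1-\rho_p}\Big)^2 .
\]
The test does not involve the demand curves or the service time variance. Table \ref{tab} shows that it becomes mild as the primary load grows.
\begin{table}[h]\centering
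\begin{tabular}{|l|c|c|c|c|c|}\hline
Primary load $\rho_p$ & 0.2 & 0.5 & 0.6 & 0.8 & 0.9\\ \hline
Largest admissible ratio of delay costs & 2.25 & 9 & 16 & 81 & 361\\ \hline
\end{tabular}
\caption{The threshold in (T) for a common service time distribution.}\label{tab}
\end{table}

The numerical example of \cite{GH} has $\rho_p=1/2$ and $\gamma=c/b=3$. Suppose that this firm adds a second segment with the same service times. The conjectured policy is then optimal on $I^-$ in every market exactly when the new segment's delay cost lies in $[1/3,27]$.

\section{Discussion}
For linear delay costs and concave revenue, condition (T) characterizes the non-preemptive single server systems in which the conjecture of \cite{SRH} holds in every market. In all other systems the conjectured policy can be suboptimal on $I^-$, but it keeps more than half of the optimal revenue there.

Demands that are not functions of the full prices $\theta_i+\gamma_iS_i$, such as Cobb--Douglas demand in price and delay, are not covered. Our tight example for the factor two uses very different service time distributions, and we do not know the best factor for a common distribution. The analogue of (T) for several servers also remains to be found.

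\end{document}
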